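# Over-Weighted Anomalies and Analytic Discriminators: Collapse of the Optimal Generator in Contamination-Resilient GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contamination-resilient GANs cope with an unknown contamination rate by placing more anomalous mass on the generated side than on the real side. Lv et al. (2024) proved that such an excess is harmless when the discriminator is unrestricted. We show that this guarantee does not extend to analytic discriminators. We study exact minimizers of the population objective over all distributions on a cube, assuming that the normal data have a density and that the normal and anomalous supports are disjoint. If the discriminator is an analytic network with bounded weights that can classify anomalies accurately enough, every optimal generator lives on a set of measure zero. The same happens for an unrestricted discriminator under Gaussian instance noise of level $\sigma\le1$. In that case, for a relative excess $s>0$ and mixture weights bounded away from zero, the Wasserstein error has exact order $1/(\sigma^{-2}+\log(1+1/s))$ in every fixed dimension. In one dimension, when the normal density is bounded below on a support consisting of finitely many intervals, the generator has $(1+o(1))\log(1/s)/(2G)$ atoms as $s\to0$ with $\sigma$ fixed. Here $G$ is the maximum of a Green function over the anomalies. Bounded noise of small enough radius restores exact recovery.

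## 1. Introduction

Generative anomaly detectors model the distribution of normal data, but their training sets often contain anomalies. Lv et al. (2024) address this with a small normal dataset and a small anomaly dataset. Their GAN compares two mixtures, one containing the contaminated data and the other containing the generator and the collected anomalies. They prove that, for disjoint supports, the optimal generator is exactly the normal-data distribution once the anomalies have enough weight in the second mixture. Because the condition is one-sided, the contamination rate need not be known.

This guarantee assumes an unrestricted discriminator, and such a discriminator can memorize the small datasets. Lv et al. respond by flipping labels, and they show that flipping preserves the guarantee. Two other standard responses are to restrict the discriminator to a network and to add Gaussian noise to its inputs. In an ordinary GAN, the data distribution remains optimal under both. It is natural to expect the same of a contamination-resilient GAN.

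However, in an ordinary GAN the two sides agree at the optimum, and the optimal discriminator is constant. With over-weighted anomalies the two sides never agree. The discriminator must then be constant on the normal data while taking other values on the anomalies, which an analytic function cannot do.

In this paper, we determine the consequences for the population optimum, with an unrestricted generator, a normal density and disjoint supports. We first show that the optimal generator collapses onto a null set for bounded-weight analytic networks that classify anomalies accurately enough. For Gaussian instance noise, we prove matching upper and lower bounds on the Wasserstein error when the mixture weights stay away from zero. At a fixed noise level, a small deficit of anomalous weight costs an error linear in the deficit, whereas a small excess $s$ costs order $1/\log(1/s)$. Thus the side that is safe in the existing theory becomes the expensive one. For regular one-dimensional densities, we also count the atoms of the generator, including the leading constant. Finally, we show that noise bounded by less than half the distance between the supports preserves exact recovery.

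## 2. Related Work

Sinha et al. (2021) mix negative samples into the generated side of a GAN trained on clean data. Tian et al. (2023) treat contaminated data, either with disjoint supports and an anomaly weight tending to infinity, or with a known contamination rate. Lv et al. (2024) allow finite weights, a clean normal dataset and flipping. All of these guarantees use unrestricted discriminators. Uppal et al. (2020) give statistical rates for GANs under contamination, without collected anomalies.

For ordinary GANs, restricting the discriminator keeps the data distribution among the minimizers (Liu et al., 2017), although generators with small support can be nearly optimal too (Arora et al., 2017). In our setting the target stops being optimal, and *every* minimizer can be forced to collapse. Instance noise was proposed by Sønderby et al. (2017) and Arjovsky & Bottou (2017). It is among the invertible augmentations that Karras et al. (2020) study as remedies for discriminator overfitting.

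The idea that analyticity forces an optimal measure to be discrete is classical. It appears for channel capacity (Smith, 1971) and for rate–distortion theory (Rose, 1994), which is the closest precedent for our qualitative results. Dytso et al. (2020) and Polyanskiy & Wu (2020) bound numbers of atoms by counting complex zeros. We use these ideas, along with moment comparison (Kong & Valiant, 2017; Wu & Yang, 2020) and Vitushkin's cell counting as used by Yomdin (2011). To our knowledge, the collapse caused by over-weighting, its two-sided error law and the asymptotically exact atom count are new.

## 3. Method

### 3.1. Problem Formulation

Let $\Omega=[-1,1]^d$, and let $\mathcal P$ be the set of probability measures on $\Omega$. The normal and anomalous distributions are $p^+,p^-\in\mathcal P$. **Throughout, $p^+$ has a Lebesgue density, and the closed supports of $p^+$ and $p^-$ are at distance $\Delta>0$.** The contaminated distribution is $p_{\rm data}=\pi p^++(1-\pi)p^-$, with $0<\pi<1$.

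For a generator $g\in\mathcal P$ and weights $\lambda,\beta,\gamma\in[0,1)$, Lv et al. compare

$$
\begin{aligned}
P&=(1-\gamma)[(1-\lambda)p_{\rm data}+\lambda p^+]+\gamma p^-,\\
Q_g&=(1-\gamma)[(1-\beta)g+\beta p^-]+\gamma p^+,
\end{aligned}
$$

where $\gamma$ is the flipping probability. The weights of $p^-$ in $P$, of $p^-$ in $Q_g$, and of $g$ in $Q_g$ are, respectively,

$$a=(1-\gamma)(1-\lambda)(1-\pi)+\gamma,\qquad a'=(1-\gamma)\beta,\qquad b=(1-\gamma)(1-\beta).$$

We call $s=(a'-a)/b$ the *excess*. Substitution gives

$$P-Q_g=b(\nu-g),\qquad \nu=(1+s)p^+-sp^-. \tag{1}$$

The weight conditions in Theorems 3.1 and 3.2 of Lv et al. both imply $s>0$. Under those conditions, $p^+$ minimizes the divergence $D_f(P\|Q_g)=\int Q_gf(P/Q_g)$ for their choices of $f$.

We allow any real-analytic $f$ on $(0,\infty)$ with

$$f(1)=f'(1)=0,\qquad f''>0,\qquad |\log f''(u)|\le C_f(1+|\log u|).$$

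Adding a multiple of $u-1$ to $f$ does not change $D_f$. So this class covers both functions used by Lv et al., $(u-1)^2$ and $-\log u$. It also covers the Jensen–Shannon divergence and the least-squares discriminator loss, for which $f(u)=(u-1)^2/(4(u+1))$. We write $h(u)=uf'(u)-f(u)$, so that $h(1)=0$ and $h'(u)=uf''(u)>0$. Errors are measured in total variation, $\mathrm{TV}$, and in the Wasserstein distance $W_1$.

### 3.2. Training against Analytic Networks

Let $D_\theta(x)$ be the logit of a discriminator. Suppose that $\theta$ ranges over a compact Euclidean set $\Theta$, and that $D_\theta(x)$ is real-analytic in $(\theta,x)$ near $\Theta\times\Omega$. This includes networks of any size with bounded weights and tanh, sigmoid, softplus, SiLU or GELU activations. The restricted form of the divergence (Nowozin et al., 2016) is

$$F_\Theta(g)=\max_{\theta\in\Theta}V(g,\theta),\qquad V(g,\theta)=\mathbb E_Pf'(e^{D_\theta})-\mathbb E_{Q_g}h(e^{D_\theta}).$$

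We say that the network *contains a classifier of error $\delta$* if some $T:\Omega\to[0,1]$ satisfies

$$\mathbb E_{p^+}(1-T)+\mathbb E_{p^-}T=\delta,$$

and $tT$ is among the functions $D_\theta$ for all small $t>0$. The last requirement amounts to scaling the output layer. Random guessing has $\delta=1$.

**Theorem 3.1.** *Let $s>0$, and suppose that the analytic network contains a classifier of error $\delta$.*

1. *If $\delta<1$, then $p^+$ does not minimize $F_\Theta$ over $\mathcal P$.*
2. *If $\delta<s/(1+s)$, then every minimizer $g$ is supported on a Lebesgue-null set, so $\mathrm{TV}(g,p^+)=1$. For $d=1$, its support is finite.*

An optimal generator puts all its mass where an average of discriminator rewards is largest. That average is analytic, and the excess prevents it from being constant. The proof is in Appendix A.

The accuracy requirement is mild for practical weights. The values $\lambda=\beta=0.8$, $\gamma=0.05$ and $\pi=0.8$ lie in the ranges used by Lv et al. and give $s\approx3.54$. A balanced accuracy $1-\delta/2$ of 62% then suffices for collapse.

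### 3.3. Measuring the Collapse under Instance Noise

We now leave the discriminator unrestricted and add $N(0,\sigma^2I)$ noise to all of its inputs, where $0<\sigma\le1$. Write $\bar\mu$ for the density of a measure $\mu$ after the noise is added. The objective becomes

$$F_\sigma(g)=D_f(\bar P\|\bar Q_g).$$

**Theorem 3.2.** *The objective $F_\sigma$ has a unique minimizer $g^*$ in $\mathcal P$.*

1. *If $-1\le s\le0$, then $g^*=\nu$ and $\mathrm{TV}(g^*,p^+)=|s|$.*
2. *For every other $s$, the support of $g^*$ is Lebesgue-null, and it is finite if $d=1$.*
3. *If $s>0$ and $a,b\ge\kappa>0$, then*

$$\frac ck\le W_1(g^*,p^+)\le\frac Ck,\qquad\text{where } k=\frac1{\sigma^2}+\log\Big(1+\frac1s\Big).$$

*The constants $c,C>0$ depend only on $d,f,p^+,p^-$ and $\kappa$.*

For $s>0$, the generator tries to imitate the signed measure $\nu$ in (1). Polynomials detect that $\nu$ is not positive once their degree reaches order $\log(1/s)$. This forces $g^*$ onto a set where a polynomial of degree $O(k)$ nearly vanishes, and such a set leaves gaps of width $1/k$. Conversely, $g^*$ nearly reproduces the moments of $p^+$ up to a degree of order $k$. The proof is in Appendix B.

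The theorem holds for every pair $(p^+,p^-)$ satisfying our assumptions. At a fixed noise level, an over-weighted objective reaches a small error $\epsilon$ only if its excess is at most $e^{-c/\epsilon}$. Choosing such weights requires an exponentially accurate value of $\pi$. In total variation, the best use of partial knowledge of $\pi$ can be found exactly.

**Corollary 3.3.** *Fix $\lambda$, $\sigma$, $f$ and $0<\pi_0<\pi_1<1$. Then*

$$\min_{\beta,\gamma}\ \sup_{\pi\in[\pi_0,\pi_1]}\mathrm{TV}(g^*,p^+)=\frac{(1-\lambda)(\pi_1-\pi_0)}{\lambda+(1-\lambda)\pi_1}.$$

*The minimum is attained with $\gamma=0$ and with $s\le0$ throughout the interval.*

*Proof.* We have $1+s=N(\pi)/(1-\beta)$, where $N(\pi)=\lambda+(1-\lambda)\pi-\gamma/(1-\gamma)$. By Theorem 3.2, a worst-case error below one requires $N(\pi_0)>0$ and $N(\pi_1)\le1-\beta$. That error is then

$$1-\frac{N(\pi_0)}{1-\beta}\ge\frac{(1-\lambda)(\pi_1-\pi_0)}{N(\pi_1)}.$$

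The right side is smallest at $\gamma=0$, and equality holds for $1-\beta=N(\pi_1)$. □

### 3.4. Counting the Atoms of the Generator

For $d=1$, let $K=\operatorname{supp}p^+$ and define

$$G=\sup\Big\{\frac{\log|q(x)|}{\deg q}:\ x\in\operatorname{supp}p^-,\ q\text{ a nonconstant real polynomial},\ \sup_K|q|\le1\Big\}.$$

When $K$ is a finite union of intervals, $G$ is the maximum over $\operatorname{supp}p^-$ of the Green function of $\mathbb C\setminus K$ with pole at infinity. Our proof uses only the displayed definition.

**Theorem 3.4.** *Let $d=1$, $s>0$ and $a,b\ge\kappa$. Let $J$ be the number of atoms of $g^*$.*

1. *With $k$ and the dependence of the constants as in Theorem 3.2, $ck\le J\le Ck$.*
2. *Suppose that $K$ is a finite union of nondegenerate intervals on which the density of $p^+$ is bounded below by a positive constant. Then $0<G<\infty$ and, for fixed $\sigma$,*

$$J=(1+o(1))\,\frac{\log(1/s)}{2G}\qquad\text{as }s\downarrow0.$$

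The leading constant depends on neither the divergence nor the noise level. If $K=[-r,r]$ and the farthest anomaly is at distance $t$ from the origin, then $G=\operatorname{arccosh}(t/r)$. In this limit, more distant anomalies therefore leave the generator with *fewer* atoms. The proof is in Appendix C.

### 3.5. Restoring the Guarantee with Bounded Noise

**Theorem 3.5.** *Replace the Gaussian noise by any noise density supported in a centered ball of radius less than $\Delta/2$. For every $s\ge0$, the unique minimizer of $D_f(\bar P\|\bar Q_g)$ over $\mathcal P$ is $p^+$.*

This noise density may be infinitely differentiable, so smoothness alone does not cause the collapse. The proof is in Appendix D.

## 4. Conclusion

Over-weighting the anomalies recovers the normal distribution with an unrestricted discriminator. Under our assumptions, it collapses the optimal generator when the discriminator is an accurate enough analytic network or sees Gaussian noise. For Gaussian noise, we found the order of the error and, for regular one-dimensional densities, the leading term of the atom count.

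Like the guarantees of Lv et al., these results concern exact population optima. They do not describe training dynamics, restricted generators, or ReLU discriminators without noise. In particular, inequality (11) below shows that for $s>0$ the distribution $p^+$ is within $Ce^{-c/\sigma^2}$ of minimizing $F_\sigma$. Inexact optimization may therefore hide the collapse when the noise is small.

## References

Arjovsky, M. and Bottou, L. Towards principled methods for training generative adversarial networks. In *ICLR*, 2017.

Arora, S., Ge, R., Liang, Y., Ma, T., and Zhang, Y. Generalization and equilibrium in generative adversarial nets (GANs). In *ICML*, 2017.

Brudnyi, Yu. A. and Ganzburg, M. I. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7, 1973.

Dytso, A., Yagli, S., Poor, H. V., and Shamai, S. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inf. Theory*, 66, 2020.

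Glicksberg, I. L. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS*, 3, 1952.

Karras, T., Aittala, M., Hellsten, J., Laine, S., Lehtinen, J., and Aila, T. Training generative adversarial networks with limited data. In *NeurIPS*, 2020.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.

Liu, S., Bousquet, O., and Chaudhuri, K. Approximation and convergence properties of generative adversarial learning. In *NeurIPS*, 2017.

Lv, W., Su, Q., Wan, H., Xu, H., and Xu, W. Contamination-resilient anomaly detection via adversarial learning on partially-observed normal and anomalous data. In *ICML*, 2024.

Milnor, J. On the Betti numbers of real varieties. *Proc. AMS*, 15, 1964.

Newman, D. J. and Shapiro, H. S. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.

Nowozin, S., Cseke, B., and Tomioka, R. f-GAN: Training generative neural samplers using variational divergence minimization. In *NeurIPS*, 2016.

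Polyanskiy, Y. and Wu, Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

Rose, K. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory*, 40, 1994.

Sinha, A., Ayush, K., Song, J., Uzkent, B., Jin, H., and Ermon, S. Negative data augmentation. In *ICLR*, 2021.

Smith, J. G. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 18, 1971.

Sønderby, C. K., Caballero, J., Theis, L., Shi, W., and Huszár, F. Amortised MAP inference for image super-resolution. In *ICLR*, 2017.

Tian, B., Su, Q., and Yu, J. Leveraging contaminated datasets to learn clean-data distribution with purified generative adversarial networks. In *AAAI*, 2023.

Uppal, A., Singh, S., and Póczos, B. Robust density estimation under Besov IPM losses. In *NeurIPS*, 2020.

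Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

Yomdin, Y. Remez-type inequality for discrete sets. *Israel J. Math.*, 186, 2011.

## A. Proof of Theorem 3.1

Let $v=\min_gF_\Theta(g)$. We first show that $v>0$ forces collapse.

A zero-sum game with a continuous payoff on compact metric strategy spaces has a saddle point in mixed strategies (Glicksberg, 1952). Apply this with $x\in\Omega$ and $\theta\in\Theta$ as the pure strategies. We obtain a probability measure $\xi$ on $\Theta$ such that

$$\int V(g,\theta)\,d\xi(\theta)\ge v\qquad\text{for all }g\in\mathcal P.$$

Equality holds for every minimizer of $F_\Theta$, because the left side is at most $F_\Theta(g)$.

Put $U(x)=\int h(e^{D_\theta(x)})\,d\xi(\theta)$. The left side above is a constant minus $b\,\mathbb E_gU$. Hence every minimizer is supported on the set where $U$ attains its maximum over $\Omega$.

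By compactness, the integrands defining $U$ extend to uniformly bounded holomorphic functions on a common complex neighborhood of $\Omega$. So $U$ is analytic near $\Omega$. Convexity gives $0=f(1)\ge f(u)+f'(u)(1-u)$, that is, $f'\le h$. Therefore

$$v\le\mathbb E_PU-\mathbb E_{Q_g}U.$$

If $v>0$, then $U$ is not constant. Its level sets in $\Omega$ are then Lebesgue-null, and they are finite when $d=1$.

Now choose $D_\theta=tT$. By Taylor expansion and (1), uniformly in $g$,

$$V(g,\theta)=f''(1)\,bt\int T\,d(\nu-g)+O(t^2).$$

For $g=p^+$, the integral equals $s(1-\delta)$. Thus $\delta<1$ gives $F_\Theta(p^+)>0$. If $p^+$ were a minimizer, we would have $v>0$, and $p^+$ could not have a density. This proves part 1.

For any $g$, the bound $\mathbb E_gT\le1$ shows that the integral is at least $s-(1+s)\delta$. Thus $\delta<s/(1+s)$ gives $v>0$, which proves part 2. □

## B. Proof of Theorem 3.2

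Constants $c,C>0$ may change from line to line and depend only on $d,f,p^+,p^-,\kappa$. For parts 1 and 2, take $\kappa=\min(a,b)$. Let $\Pi_n$ be the real polynomials of total degree at most $n$, where $n\ge1$, and let $\|q\|=\sup_\Omega|q|$. We use three classical results.

- **Remez inequality** (Brudnyi & Ganzburg, 1973). For $q\in\Pi_n$ and $E\subset\Omega$ of positive volume, $\|q\|\le(4d\operatorname{vol}\Omega/\operatorname{vol}E)^n\sup_E|q|$.
- **Component bound** (Milnor, 1964). The zero set in $\mathbb R^j$ of a polynomial of degree at most $n$ has at most $n(2n-1)^{j-1}$ connected components.
- **Jackson's theorem** (see Newman & Shapiro, 1964). Every 1-Lipschitz function on $\Omega$ is within $C/j$ of $\Pi_j$ in the uniform norm.

By Kantorovich duality, the last result gives

$$W_1(g,p^+)\le\frac Cj+C\sup_{q\in\Pi_j,\ \|q\|\le1}\Big|\int q\,d(g-p^+)\Big|. \tag{2}$$

Since $p^+$ has a density, we can fix $\tau>0$ such that sets of volume at most $\tau$ have $p^+$-mass at most $1/2$. The set $\{|q|\le2\|q\|_{L^2(p^+)}\}$ has mass at least $3/4$. The Remez inequality therefore gives

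$$\|q\|\le C^n\|q\|_{L^2(p^+)}\qquad(q\in\Pi_n). \tag{3}$$

### B.1. Comparing Divergences and Moments

For $w\in[\kappa,1/\kappa]$ and $x,y>0$,

$$yf(x/y)\ge f'(w)x-h(w)y+c\,\frac{(x-wy)^2}{x+wy}. \tag{4}$$

Indeed, $f''\ge c$ on $[\kappa/2,2/\kappa]$. By convexity, $f(u)-f(w)-f'(w)(u-w)$ is then at least $c\min\{(u-w)^2,|u-w|\}$, and hence at least $c(u-w)^2/(u+w)$. Set $u=x/y$ and multiply by $y$.

Let $\varphi$ be the $N(0,\sigma^2I)$ density, and put $\Lambda(y)=(1+|y|)/\sigma^2$. The identity

$$\varphi(y-x)=\varphi(y)\,e^{(x\cdot y-x\cdot x/2)/\sigma^2}$$

shows that $e^{-C\Lambda}\le\bar\mu/\varphi\le e^{C\Lambda}$ for every $\mu\in\mathcal P$.

For $\mu_1,\mu_2\in\mathcal P$, write $u=\bar\mu_1/\bar\mu_2$ and $r=(\bar\mu_1-\bar\mu_2)/\varphi$. Taylor's theorem at $u=1$ and the growth condition on $f''$ give

$$e^{-C\Lambda}r^2\varphi\le\bar\mu_2f(u)\le e^{C\Lambda}r^2\varphi,\qquad |h(u)|\le e^{C\Lambda}|r|. \tag{5}$$

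We also use the Gaussian bound

$$\int e^{A|y|/\sigma^2}\varphi(y)\,dy\le e^{CA^2/\sigma^2}\qquad(A\ge1). \tag{6}$$

**Lemma B.1.** *For $\mu_1,\mu_2\in\mathcal P$ and $q\in\Pi_j$,*

$$\Big|\int q\,d(\mu_1-\mu_2)\Big|\le[C(1+\sigma^2j)]^{j/2}\,\|q\|\,\min\{D_f(\bar\mu_1\|\bar\mu_2),\ \|\bar\mu_1-\bar\mu_2\|_1\}^{1/2}.$$

*Proof.* Let $Z,Z'$ be independent standard Gaussian vectors, and set $\tilde q(y)=\mathbb Eq(y+i\sigma Z')$. Every nonconstant monomial in $Z+iZ'$ has mean zero. Thus $\mathbb E\tilde q(x+\sigma Z)=q(x)$, and the integral in the lemma equals $\int\tilde q\,(\bar\mu_1-\bar\mu_2)$.

Expand $q$ in products of Chebyshev polynomials. There are at most $(j+1)^d$ terms, and each coefficient is at most $2^d\|q\|$ in absolute value. This gives $|q(z)|\le C^j\|q\|(1+|z|)^j$ on $\mathbb C^d$. Since $\mathbb E|Z|^{2j}\le(Cj)^j$,

$$\int\tilde q^2(\bar\mu_1+\bar\mu_2)\le[C(1+\sigma^2j)]^j\|q\|^2.$$

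Apply Cauchy–Schwarz. The remaining factor is the square root of $\int(\bar\mu_1-\bar\mu_2)^2/(\bar\mu_1+\bar\mu_2)$. This integral is at most the $L^1$ distance. By (4) with $w=1$, it is also at most $CD_f$. □

**Lemma B.2.** *If $\mu_1,\mu_2\in\mathcal P$ agree on $\Pi_j$ and $\sigma^2j\ge1$, then $D_f(\bar\mu_1\|\bar\mu_2)\le(C/(\sigma^2j))^j$.*

*Proof.* For fixed $y$, consider the entire function

$$\zeta\mapsto\int e^{(\zeta x\cdot y-\zeta^2|x|^2/2)/\sigma^2}\,d(\mu_1-\mu_2)(x).$$

Its value at $1$ is $r(y)$. Its $l$-th Taylor coefficient is the integral of a polynomial of degree at most $l$, so it vanishes to order at least $j$ at zero. The Schwarz lemma on the disk of radius $R\ge1$ gives

$$|r(y)|\le R^{-j}e^{C(R|y|+R^2)/\sigma^2}.$$

By (5) and (6), $D_f\le R^{-2j}e^{CR^2/\sigma^2}$. Take $R=\sigma\sqrt j$. □

### B.2. Locating the Support

By (5) and dominated convergence, $F_\sigma$ is weakly continuous on the compact set $\mathcal P$. It is strictly convex, because $y\mapsto yf(x/y)$ is strictly convex and Gaussian convolution is injective. So it has a unique minimizer $g^*$. From now on, $v=F_\sigma(g^*)$.

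By (1), $v=0$ exactly when $\nu\in\mathcal P$, and then $g^*=\nu$. Since the supports are disjoint, this happens exactly when $-1\le s\le0$, and in that case $\mathrm{TV}(\nu,p^+)=|s|$. This proves part 1. Part 2 follows from the next lemma.

**Lemma B.3.** *If $v>0$, there is an entire function $H$ on $\mathbb C^d$ that vanishes on $\operatorname{supp}g^*$, is nonnegative on $\Omega$, and satisfies*

$$\max_\Omega H=1,\qquad |H(z)|\le v^{-1/2}e^{C(1+|z|)^2/\sigma^2}. \tag{7}$$

*Proof.* Put $u=\bar P/\bar Q_{g^*}$ and $U(z)=\int h(u(y))\varphi(y-z)\,dy$. This function is entire by (5).

The derivative of $yf(x/y)$ in $y$ is $-h(x/y)$. Hence the derivative of $F_\sigma$ at $g^*$, in the direction of the point mass at $x\in\Omega$, is $-b(U(x)-\mathbb E_{g^*}U)$. Differentiation under the integral is justified by (5). This derivative is nonnegative, so $g^*$ is supported on the maximizers of $U$ in $\Omega$.

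The function $y\mapsto yf(x/y)$ is convex and vanishes at $y=x$. Thus $yf(x/y)\le h(x/y)(x-y)$, and integration gives

$$v\le\int U\,d(P-Q_{g^*})\le\max_\Omega U-\min_\Omega U.$$

Apply (5) to the pair $(P,Q_{g^*})$. It gives $\int e^{-C\Lambda}r^2\varphi\le v$. Cauchy–Schwarz and (6) then yield

$$|U(z)|\le\int e^{C\Lambda}|r|\,e^{(|y||z|+|z|^2/2)/\sigma^2}\varphi\,dy\le\sqrt v\,e^{C(1+|z|)^2/\sigma^2}.$$

Take $H=(\max_\Omega U-U)/(\max_\Omega U-\min_\Omega U)$. □

### B.3. The Lower Bound

**Lemma B.4.** *There are $\rho\in(0,1/2)$ and $c>0$, depending only on $d$ and $\tau$, with the following property. If $q\in\Pi_n$ and $\|q\|\ge1/2$, then the $c/n$-neighborhood of $\{x\in\Omega:|q(x)|\le\rho^n\}$ has volume at most $\tau$.*

*Proof.* Divide $\Omega$ into $m^d$ closed cubes of side $2/m$, where $m\ge n$. Choose $t\in(\rho^n,2\rho^n)$ so that $S=\{q^2=t^2\}$ contains no grid vertex. By the Remez inequality, $E=\{x\in\Omega:|q(x)|\le t\}$ has volume at most $C\rho$. Every cube meeting $E$ either lies in $E$ or meets $S$.

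For a cube meeting $S$, take a face of least dimension $j$ that meets $S$, allowing the cube itself. Then $j\ge1$, and the boundary of the face misses $S$. So the relative interior of the face contains a whole component of the intersection of $S$ with the plane of that face.

There are $\binom dj(m+1)^{d-j}$ grid planes of dimension $j$. Each contains at most $(4n)^j$ such components, and each face belongs to at most $2^d$ cubes. Thus at most $Cnm^{d-1}$ cubes meet $S$.

The cubes meeting $E$ therefore have total volume at most $C(\rho+n/m)$. Their $2/m$-neighborhood has at most $3^d$ times this volume. Take $\rho$ small and $m$ a large constant multiple of $n$. □

Assume now that $s>0$ and $a,b\ge\kappa$. We first bound $v$ from below. Fix $x_0\in\operatorname{supp}p^-$, and let

$$q(x)=\Big(1-\frac{|x-x_0|^2}{4d}\Big)^l.$$

This polynomial takes values in $[0,1]$ on $\Omega$. The ball of radius $\Delta/2$ about $x_0$ has positive $p^-$-mass, so

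$$\int q\,d\nu\le(1+s)\Big(1-\frac{\Delta^2}{4d}\Big)^l-cs\Big(1-\frac{\Delta^2}{16d}\Big)^l.$$

We have $(1+s)/s\le e^k$ and $k\ge1$. For $l=\lceil C_0k\rceil$ with $C_0$ large, the right side is therefore at most $-e^{-Ck}$. Since $\int q\,dg^*\ge0$, equation (1) gives $\int q\,d(Q_{g^*}-P)\ge\kappa e^{-Ck}$.

Lemma B.1 and $\sigma^2k\ge1$ now imply $v^{-1/2}\le(2\sigma^2k)^{C_1k}$ for a constant $C_1$. Consequently,

$$v^{-1/2}(\sigma^2n)^{-n/2}\le(2/L)^{n/2}\qquad\text{whenever }L\ge2C_1\text{ and }n\ge Lk. \tag{8}$$

Let $n=\lceil Lk\rceil$ with $L\ge\max(4,2C_1)$, and let $q_n$ be the degree-$n$ Taylor polynomial of $H$ at zero. For $x\in\Omega$, apply Cauchy's estimates to $\zeta\mapsto H(\zeta x)$ on the circle of radius $\sigma\sqrt n\ge2$. By (7) and (8),

$$\|H-q_n\|\le C^nv^{-1/2}(\sigma^2n)^{-n/2}\le(2C^2/L)^{n/2}. \tag{9}$$

Here $C$ does not depend on $L$. Fix $L$ so large that the right side is at most $\rho^n$.

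Then $\|q_n\|\ge1/2$, and $|q_n|\le\rho^n$ on $\operatorname{supp}g^*$. By Lemma B.4, at least half of the mass of $p^+$ is at distance at least $c/n$ from $\operatorname{supp}g^*$. Hence $W_1(g^*,p^+)\ge c/k$.

### B.4. The Upper Bound

*Step 1: $W_1(g^*,p^+)\le C\sigma^2$.* Put $u_+=(1-a)/(1-a')$ and $u_-=a/a'$. Since $1-a'=b+\gamma$, we have $\kappa\le u_-\le1\le u_+\le1/\kappa$. The data-processing inequality gives

$$v\le F_\sigma(p^+)\le D_f(P\|Q_{p^+})=(1-a')f(u_+)+a'f(u_-)=:v_0. \tag{10}$$

Let $A$ be the open $\Delta/2$-neighborhood of $\operatorname{supp}p^+$. Let $\varepsilon\le Ce^{-c/\sigma^2}$ be the probability that the noise has length at least $\Delta/2$. Then $\bar p^+(A^c)\le\varepsilon$ and $\bar p^-(A)\le\varepsilon$. For every $g\in\mathcal P$,

$$|\bar P(A)-(1-a)|\le\varepsilon,\qquad \bar Q_g(A)\le1-a'+\varepsilon.$$

Set $w=u_+$ on $A$ and $w=u_-$ elsewhere. Since $h(u_+)\ge h(u_-)$, these bounds give

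$$\int\big(f'(w)\bar P-h(w)\bar Q_g\big)\ge v_0-C\varepsilon.$$

Integrating (4) and applying Cauchy–Schwarz, we obtain

$$F_\sigma(g)\ge v_0-C\varepsilon+c\,\|\bar P-w\bar Q_g\|_1^2. \tag{11}$$

On $A$, we have the identity

$$\bar P-w\bar Q_g=u_+b(\bar p^+-\bar g)+(a-u_+a')\bar p^-.$$

Thus any $g$ with $F_\sigma(g)\le v_0$ satisfies $\int_A|\bar g-\bar p^+|\le C\sqrt\varepsilon$, and so

$$\|\bar g-\bar p^+\|_1=2\int(\bar p^+-\bar g)_+\le C\sqrt\varepsilon. \tag{12}$$

By (10), this applies to $g^*$. Take $j=\lceil c_1\sigma^{-2}\rceil$ with $c_1\le1$. Lemma B.1 and (2) give

$$W_1(g^*,p^+)\le C/j+C^j\varepsilon^{1/4}.$$

For a small enough constant $c_1$, this is at most $C\sigma^2$.

*Step 2: small excess.* Put $\ell=\log(1+1/s)$. Step 1 proves the upper bound unless $\ell\ge L\sigma^{-2}$, where we may choose the constant $L$ as large as we wish. Assume this inequality, and let $j=\lfloor c_2\ell\rfloor$.

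Let $\psi\in\Pi_{2j}$ be the Riesz representer defined by

$$\int\psi q\,dp^+=\int q\,d(p^+-p^-)\qquad(q\in\Pi_{2j}). \tag{13}$$

Two applications of (3) give $\|\psi\|\le C^j$. Hence $s\|\psi\|\le1$ if $c_2$ is small and $L$ is large. Then $g_0=(1+s\psi)p^+$ is a probability measure that agrees with $\nu$ on $\Pi_{2j}$. By (1) and Lemma B.2,

$$\sqrt v\le\sqrt{F_\sigma(g_0)}\le\big(C/(\sigma^2j)\big)^j. \tag{14}$$

For $q\in\Pi_j$ with $\|q\|\le1$, Lemma B.1 now gives

$$\Big|\int q\,d(g^*-\nu)\Big|\le\big(C/(\sigma^2j)\big)^{j/2}\le2^{-j},$$

provided that $L$ is large. Also $|\int q\,d(\nu-p^+)|\le2s$. By (2),

$$W_1(g^*,p^+)\le C(1/j+2^{-j}+s)\le C/k.\qquad\square$$

## C. Proof of Theorem 3.4

*Part 1.* The $\tau/(2J)$-neighborhood of the atoms has length at most $\tau$. Hence $W_1(g^*,p^+)\ge\tau/(4J)$, and Theorem 3.2 gives $J\ge ck$.

The function $H$ of Lemma B.3 is nonnegative on $[-1,1]$, so its interior zeros have multiplicity at least two. It therefore has at least $m=2J-2$ zeros in $[-1,1]$, counted with multiplicity. Let $\omega$ be the monic polynomial with $m$ of these zeros.

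Suppose that $m\ge\sigma^{-2}$. We have $|\omega|\le2^m$ on $\Omega$, and $|\omega|\ge(\sigma\sqrt m)^m$ on the circle $|z|=1+\sigma\sqrt m$. The maximum principle for $H/\omega$, together with (7), gives

$$1\le v^{-1/2}\big(C/(\sigma^2m)\big)^{m/2}. \tag{15}$$

By (8), this is impossible if $m\ge Lk$ for a large constant $L$. Thus $J\le Ck$.

*Part 2.* The Remez inequality shows that $G<\infty$. The polynomial $(1-(x-x_0)^2/4)/(1-\Delta^2/4)$, with $x_0\in\operatorname{supp}p^-$, shows that $G>0$. Fix $\eta\in(0,1)$ and write $\ell=\log(1/s)$. Constants may now also depend on $\sigma$ and $\eta$, and $s$ is taken small enough.

For the upper bound, use the definition of $G$ to choose a polynomial $q$ of some degree $l$ such that $|q|\le1$ on $K$ and $|q|>e^{(1-\eta)Gl}$ at a point of $\operatorname{supp}p^-$. By continuity, the second inequality holds on a set of positive $p^-$-mass. Let $n$ be the least multiple of $l$ exceeding

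$$\frac{1+\eta}{1-\eta}\cdot\frac{\ell}{2G}.$$

The polynomial $q^{2n/l}$ is nonnegative, has degree $2n$, and has norm at most $C^n$. Moreover,

$$\int q^{2n/l}\,d\nu\le1+s-cs\,e^{(1+\eta)\ell}\le-1.$$

Equation (1) and Lemma B.1 give $v^{-1/2}\le(Cn)^n$. If $J-1\ge n$, then (15) implies

$$(J-1)\log(n/C)\le n\log(Cn).$$

In either case, $J\le(1+o(1))n$.

For the lower bound, let $j=\lfloor(1-\eta)\ell/(2G)\rfloor$. Every $q\in\Pi_{2j}$ satisfies

$$\sup_{\operatorname{supp}p^-}|q|\le e^{2jG}\sup_K|q|,\qquad \sup_K|q|\le Cj\,\|q\|_{L^2(p^+)}.$$

The first inequality follows from the definition of $G$. The second follows by expanding $q$ in Legendre polynomials on each interval of $K$, applying Cauchy–Schwarz, and using the lower bound on the density.

The representer in (13) therefore satisfies

$$s\sup_K|\psi|\le Cj^2se^{2jG}\le Cj^2s^\eta\le\tfrac12.$$

So $g_0=(1+s\psi)p^+$ is a probability measure with $g_0\ge p^+/2$, and it agrees with $\nu$ on $\Pi_{2j}$. As in (14), $\sqrt v\le(C/j)^j$.

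Suppose that $J\le j$. Let $\omega$ now be the monic polynomial of degree $J$ that vanishes at the atoms of $g^*$. Chebyshev's bound for monic polynomials gives $\|\omega\|\ge2^{1-J}$, and clearly $\|\omega\|\le2^J$. By (3),

$$\int\omega^2\,d(\nu-g^*)=\int\omega^2\,dg_0\ge\tfrac12\int\omega^2\,dp^+\ge C^{-J}.$$

Lemma B.1 then gives $\sqrt v\ge(CJ)^{-J}$. Comparing the two bounds on $v$, we obtain

$$J\log(Cj)\ge j\log(j/C).$$

Thus $J\ge(1-o(1))j$, which also holds when $J>j$. Letting $\eta\downarrow0$ completes the proof. □

## D. Proof of Theorem 3.5

With bounded noise, the smoothed densities may vanish. As usual, we extend $yf(x/y)$ to $x=0$ or $y=0$ by taking limits, with value zero at the origin. Inequality (4) remains valid.

Take $\kappa=\min(a,b)$. The derivation of (10)–(12) applies to any noise density and to every $s\ge0$, and here $\varepsilon=0$. By (10) and (11), $p^+$ is a minimizer. By (12), every minimizer $g$ satisfies $\bar g=\bar p^+$.

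The Fourier transform of the noise is nonzero near the origin, so the Fourier transforms of $g$ and $p^+$ agree there. Both measures have compact support, so both transforms are entire. Hence they agree everywhere, and $g=p^+$. □
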